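# The Bias of a Sign Pattern and the Eigenvalues of Weighted Toeplitz Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiply the entries of a random real symmetric Toeplitz matrix by independent signs that equal $1$ with probability $p$. Beckwith, Luo, Miller, Shen and Triantafillou showed that the limiting spectral measure is the semi-circle for $p=1/2$ and has unbounded support for $p>1/2$. We ask what replaces the bias $2p-1$ when the signs form an arbitrary fixed pattern.

We treat Toeplitz, circulant and singly palindromic Toeplitz matrices built from i.i.d. variables with mean 0, variance 1 and finite moments. To each symmetric weight matrix with entries in $[-1,1]$ we attach a number $\beta$, which is small exactly when the weights are nearly orthogonal to all sign patterns $s_is_jw_{i-j}$ compatible with the ensemble. The largest rescaled eigenvalue is $\beta\sqrt{2\log N}$ up to an error of mean $O((\log N)^{1/3})$, uniformly in the weights. If the mean spectral measures converge, then so does $\beta$. The tail of the limit is then $\exp(-(1+o(1))x^2/2\beta^2)$ if the limiting bias is positive, and $O(e^{-cx^4})$ if it is zero.

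The main tool is a bound with sharp leading constant for the exponential moments of a centered Hermitian Gaussian matrix whose matrix variance and entry covariance have bounded norm.

**Contents.** 1. Introduction. 2. Moment Preliminaries. 3. Bounding the Moments. 4. Limiting Behavior of the Largest Eigenvalue. 5. Limiting Spectral Measure. 6. Concluding Remarks and Future Work. Appendix A. Non-Gaussian entries.

## 1. Introduction

### 1.1. Background

The eigenvalues of a random Toeplitz matrix behave quite differently from those of a Wigner matrix. Their limiting distribution has unbounded support [BDJ, HM], and it is Gaussian when the first row is a palindrome [MMS]. After division by $\sqrt N$, the largest eigenvalue has order $\sqrt{\log N}$ [Me]. Sen and Virág [SV] proved that its ratio to $\sqrt{2\log N}$ tends to
$$\beta_{\rm SV}=0.8288\ldots,$$
the square of the $2\to4$ norm of the sine kernel.

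Beckwith, Luo, Miller, Shen and Triantafillou [BLMST] studied how much of this behavior survives multiplication by independent signs of mean $2p-1$. Fair signs give the semi-circle, while any positive bias keeps the support unbounded. Bose and Mukherjee found the limiting measure for Hadamard products of two independent patterned matrices [BM1], and for one particular deterministic sign matrix [BM2].

For a general sign pattern the mean of the signs is not the right notion of bias. The pattern $(-1)^{i+j}$ has asymptotic mean zero and does not move a single eigenvalue. This suggests the question we study.

> *Which feature of an arbitrary sign pattern decides whether the large eigenvalues of a Toeplitz matrix survive, and how large they are?*

The existing methods do not appear to reach this question. The argument of [SV] diagonalizes a circulant matrix, a structure which the signs destroy. The pairings in the moment expansion now contribute with both signs, so counting them is not enough. The inequalities of [BB, BBH], and their recent refinements through Fock spaces [BKNPW], improve on the noncommutative Khintchine inequality when a parameter $v$ is small compared with a parameter $\sigma$. Here both have order one for every sign pattern.

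We use the following notation.

- **Structured ensembles.** Let $N\ge3$ and let $M$ be an integer with $N-1\le M\le 2N$. Write $[k]$ for the distance from $k$ to $M\mathbb Z$. Let $b_0,b_1,\dots$ be i.i.d. with mean 0, variance 1 and all moments finite, and put $A=(b_{[i-j]})_{i,j\le N}$. The choices $M=2N$, $N$ and $N-1$ give the real symmetric Toeplitz, circulant and singly palindromic Toeplitz ensembles.

- **Weights.** A *weight matrix* is a real symmetric $\mathcal E=(\epsilon_{ij})$ with entries in $[-1,1]$. It is deterministic unless stated otherwise. We study $X=N^{-1/2}A\circ\mathcal E$.

- **Weighted shifts.** For $k\in\mathbb Z_M$ let $S_k$ have entries $\epsilon_{ij}\mathbf 1\{i-j\equiv k\}$. Then $S_k^T=S_{-k}$ and $X=N^{-1/2}\sum_k b_{[k]}S_k$.

- **Mean spectral measure.** This is $\mathbb E\,\frac1N\sum_j\delta_{\lambda_j(X)}$.

Inner products are conjugate-linear in the first argument.

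**Definition 1.1.** The **bias** of $\mathcal E$ is
$$\beta(\mathcal E)=\max_{u\in\mathbb C^N,\ \|u\|=1}\Big(\frac1N\sum_{k\in\mathbb Z_M}|\langle u,S_ku\rangle|^2\Big)^{1/2}.$$
Its **correlation with the trivial patterns** is
$$\kappa(\mathcal E)=\max_{s_i,w_k\in\{\pm1\}}\frac1{N^2}\sum_{i,j}\epsilon_{ij}\,s_is_jw_{[i-j]}.$$

We call the patterns $s_is_jw_{[i-j]}$ trivial because they leave the law of the spectrum unchanged when $b_0$ is symmetric. The $s_i$ conjugate $A$ by an orthogonal matrix, and the $w_k$ are absorbed into the $b_k$.

### 1.2. Results

The bias determines the largest eigenvalue for every choice of weights.

**Theorem 1.2.** *There is a constant $C$, depending only on $\mathbb E|b_0|^3$, such that for every $N$ and $M$ as above and every weight matrix $\mathcal E$, with $\beta=\beta(\mathcal E)$,*
$$\mathbb E\,\Big|\lambda_{\max}(X)-\beta\sqrt{2\log N}\Big|\le C\min\big\{\beta^{-2},(\log N)^{1/3}\big\}.$$

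It also determines the tail of the limiting measure.

**Theorem 1.3.** *Let $\mathcal E_N$ be weight matrices, and suppose the mean spectral measures of $N^{-1/2}A\circ\mathcal E_N$ converge weakly to $\mu$. Then $\mu$ is symmetric and $\beta(\mathcal E_N)$ converges to a limit $\beta$.*

1. *If $\beta>0$, then $\displaystyle\lim_{x\to\infty}x^{-2}\log\mu([x,\infty))=-\frac1{2\beta^2}$.*
2. *If $\beta=0$, then $\mu([x,\infty))\le Ce^{-cx^4}$ for all $x\ge0$, with absolute constants $C,c>0$.*

Every sequence of weight matrices has a subsequence to which Theorem 1.3 applies. The two theorems show that correlation with a trivial pattern is the only way for Gaussian tails to survive.

**Corollary 1.4.** *Under the hypothesis of Theorem 1.3, the following are equivalent:*

1. $\kappa(\mathcal E_N)\to0$;
2. $\mathbb E|\lambda_{\max}(X)|=o(\sqrt{\log N})$;
3. $\mu([x,\infty))=O(e^{-cx^4})$ *for some $c>0$.*

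*If they fail, $\mu$ has unbounded support. In particular, a semi-circular limit forces $\kappa(\mathcal E_N)\to0$.*

For independent signs, the bias reduces to a multiple of $2p-1$.

**Corollary 1.5.** *Fix $p\in[1/2,1]$. Let the $\epsilon_{ij}$, $i\le j$, be independent signs, independent of $A$, equal to $1$ with probability $p$. Put $\beta=(2p-1)\beta_{\rm SV}$ for Toeplitz matrices, and $\beta=2p-1$ for circulant and singly palindromic Toeplitz matrices. Then $\lambda_{\max}(X)/\sqrt{2\log N}\to\beta$ in $L^1$. If $p>1/2$, any limit $\mu$ of the mean spectral measures, averaged also over the signs, satisfies conclusion (1) of Theorem 1.3.*

This sharpens the unboundedness theorem of [BLMST] for these ensembles to an exact exponent. At $p=1$ it shows that the Sen–Virág constant also governs the tail of the Toeplitz law of [BDJ, HM].

The upper bounds come from a statement about general Gaussian matrices. Let $G=\sum_{l=1}^m g_lH_l$, where the $H_l$ are $d\times d$ Hermitian matrices and the $g_l$ are independent standard Gaussians. For $x\in\mathbb C^m$ put $T(x)=\sum_l x_lH_l$, and define
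$$\sigma^2=\Big\|\sum_l H_l^2\Big\|,\qquad v=\max_{\|x\|=1}\|T(x)\|_{\rm HS},\qquad \sigma_*^2=\max_{\|u\|=1}\sum_l\langle u,H_lu\rangle^2.$$

**Theorem 1.6.** *Suppose $\sigma,v\le L$. Let $\gamma>0$ satisfy $\gamma\ge\sigma_*$, and put $\Delta=1+\gamma^{-1}+\sigma_*\gamma^{-3}$. With $C$ depending only on $L$,*
$$\|\mathbb E\,e^{tG}\|\le\exp\big(\gamma^2t^2/2+C\Delta t\big)\qquad(t\ge0).$$
*Consequently, for $d\ge2$,*
$$\mathbb E\,\lambda_{\max}(G)\le\sigma_*\sqrt{2\log d}+C\min\{\sigma_*^{-2},(\log d)^{1/3}\}.$$

**Remark 1.7.** Diagonal matrices show that the leading constant is optimal. The bound $\mathbb E\|G\|\lesssim\sigma+\sigma_*\sqrt{\log d}$, recorded as Conjecture 1.6 in [BB], is false in general [BBH, §8.1]. Theorem 1.6 shows that when $v=O(\sigma)$ it holds up to a term $O(\sigma(\log d)^{1/3})$.

The key step, Proposition 3.2, examines a symmetric tensor at a point where it is largest and uses second-order optimality there. This idea underlies the de Finetti theorems of Jeronimo, Wu and Xu [JWX] and of [GJLLWX], some of which are also dimension-free. Here it is applied to the gradient of a vector-valued eigenfunction.

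Section 2 collects properties of the bias and rewrites the moments in operator form. Section 3 proves the upper bounds, and Sections 4 and 5 deduce the main results. Appendix A removes the assumption of Gaussian entries.

## 2. Moment Preliminaries

***Note:*** *Until Appendix A the $b_k$ are standard Gaussians. We also assume $S_k=0$ whenever $2k=0$ in $\mathbb Z_M$. Deleting these entries changes $\beta$ and $\kappa$ by $O(N^{-1/2})$, and changes $X$ by a matrix of expected norm $O(N^{-1/2})$, so it affects none of our theorems. We write $\Gamma=\{k\in\mathbb Z_M:2k\neq0\}$.*

Each row and column of $S_k$ has at most two non-zero entries, so $\|S_k\|\le2$. Fix a maximizer $u$ in Definition 1.1, and put $r_k=N^{-1/2}\langle u,S_ku\rangle$. Then $r_{-k}=\overline{r_k}$, $|r_k|\le2N^{-1/2}$ and $\sum_k|r_k|^2=\beta^2$.

**Lemma 2.1.** *We have $\beta^2\le1+2|u_1u_N|\le2$. If $\beta>0$, then $\|u\|_\infty^2\le2/(\beta^2N)$. Neither claim needs the deletion in the Note.*

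*Proof.* Let $c_k=\sum_{i-j\equiv k}|u_iu_j|$, so that $\sum_kc_k\le N$. Only the indices $1$ and $N$ can be congruent modulo $M$, so Cauchy–Schwarz gives $c_k\le1+2|u_1u_N|$. The first claim follows from $\beta^2\le N^{-1}\sum_k c_k^2$.

The matrix $B=N^{-1/2}\sum_k\overline{r_k}S_k$ is Hermitian. It satisfies $\langle u,Bu\rangle=\beta^2$, and $\langle y,By\rangle\le\beta^2$ for every unit vector $y$ by Cauchy–Schwarz. Hence $Bu=\beta^2u$. Each row of $B$ has Euclidean norm at most $\beta\sqrt{2/N}$, which gives the second claim. ∎

For the $M$ angles $\theta\in\frac{2\pi}M\mathbb Z_M$, define
$$u_\theta(j)=e^{-\mathrm ij\theta}u_j,\qquad Z_\theta=\langle u_\theta,Xu_\theta\rangle=\sum_{k\in\Gamma}b_{[k]}r_ke^{\mathrm ik\theta}.$$
These are real centered Gaussians, with
$$\mathbb EZ_\theta Z_{\theta'}=f_-(\theta-\theta')+f_+(\theta+\theta'),\qquad f_-(\theta)=\sum_k|r_k|^2e^{\mathrm ik\theta},\quad f_+(\theta)=\sum_kr_k^2e^{\mathrm ik\theta}.\tag{2.1}$$
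Since $2k\ne0$ on $\Gamma$, the average of $f_+(2\theta)$ vanishes. Thus
$$\frac1M\sum_\theta\operatorname{Var}Z_\theta=\beta^2.\tag{2.2}$$

**Lemma 2.2.** *We have $\beta^4/16\le\kappa\le\sqrt2\,\beta$.*

*Proof.* The upper bound is Cauchy–Schwarz in $k$, applied to the unit vector $(s_i/\sqrt N)_i$.

For the lower bound, assume $\beta>0$ and use (2.2) to choose $\theta$ with $\operatorname{Var}Z_\theta\ge\beta^2$. The numbers $q_k=\operatorname{Re}\langle u_\theta,S_ku_\theta\rangle$ satisfy $\frac2N\sum_k q_k^2=\operatorname{Var}Z_\theta$ and $|q_k|\le2$. Hence $\sum_k|q_k|\ge N\beta^2/4$. Taking $y$ to be the real or the imaginary part of $u_\theta$, we can therefore arrange that
$$\sum_k|\langle y,S_ky\rangle|\ge N\beta^2/8.$$
As $y$ is real, $\langle y,S_ky\rangle$ is even in $k$. Let $w_{[k]}$ be its sign, and take independent signs $s_i$ with means $y_i/\|u\|_\infty$. The diagonal of $\mathcal E$ is zero, so taking expectations gives $\kappa\ge\beta^2/(8N\|u\|_\infty^2)$. Now apply Lemma 2.1. ∎

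We next encode the moments of a Gaussian matrix $G=\sum_l g_lH_l$ in the standard Fock space form.

**Definition 2.3.** Let $\mathcal F$ be the space of polynomials $\Psi:\mathbb C^m\to\mathbb C^d$, with the vectors $z^{\mathbf n}e_j/\sqrt{\mathbf n!}$ as an orthonormal basis. Let $\mathcal N$ act on homogeneous polynomials as multiplication by the degree. Put
$$Y_+=\sum_lH_lz_l,\qquad Y_-=\sum_lH_l\partial_l=Y_+^*,\qquad Y=Y_++Y_-.$$

Replacing $z_l^n$ by the $n$th Hermite polynomial in $g_l$ is an isometry which turns $Y$ into multiplication by $G$. Thus $\mathbb E\langle y,G^jy\rangle=\langle y,Y^jy\rangle$ for constant vectors $y$.

Let $Y_{(n)}$ be the compression of $Y$ to degrees at most $n$. The number $\langle y,Y_{(n)}^jy\rangle$ vanishes for odd $j$, is non-negative for even $j$, and equals $\mathbb E\langle y,G^jy\rangle$ for $j\le2n$. Summing the exponential series gives
$$\langle y,\mathbb Ee^{2sG}y\rangle\le\liminf_{n\to\infty}\|e^{sY_{(n)}}y\|^2.\tag{2.3}$$

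## 3. Bounding the Moments

### 3.1. General Gaussian Matrices

Throughout this subsection we assume the hypotheses of Theorem 1.6, and $C$ depends only on $L$.

For $x\in\mathbb C^m$ and $\xi=(\xi_l)_l\in\mathbb C^m\otimes\mathbb C^d$, define
$$K_x\xi=\frac12\sum_l\big(T(x)H_l+H_lT(x)\big)\xi_l.$$
This is linear in both $x$ and $\xi$. The commutation relations give
$$\tfrac12(Y_+Y_-+Y_-Y_+)=\tfrac12\sum_lH_l^2+W,\qquad (W\Psi)(z)=K_z\nabla\Psi(z).\tag{3.1}$$
The operator $W$ is self-adjoint and preserves degree.

**Lemma 3.1.** *For every unit vector $x\in\mathbb C^m$:*

1. $\|K_x\|_{\rm HS}\le\sigma v$ *and* $\|K_x\|\le\sqrt2\,\sigma\sigma_*$;
2. $\|K_x(\bar x\otimes y)\|\le\sigma_*^2\|y\|$ *for all* $y\in\mathbb C^d$.

*Moreover, for each $\xi$ the map $w\mapsto K_w\xi$ has Hilbert–Schmidt norm at most $\sigma^2\|\xi\|$.*

*Proof.* We use the inequalities $\|\sum_l H_l\xi_l\|\le\sigma\|\xi\|$ and $\sum_l\|H_ly\|^2\le\sigma^2\|y\|^2$.

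Write $x=x'+\mathrm ix''$ with $x',x''$ real. Then $T(x')$ is Hermitian with $\|T(x')\|\le\sigma_*\|x'\|$, and likewise for $x''$. So $\|T(x)\|\le\sqrt2\sigma_*$, which gives the operator norm bound. The Hilbert–Schmidt bound follows from
$$\sum_l\|T(x)H_l\|_{\rm HS}^2=\operatorname{Tr}\Big(T(x)^*T(x)\sum_lH_l^2\Big)\le\sigma^2v^2$$
and the same estimate with the factors reversed.

Claim (2) holds because $K_x(\bar x\otimes y)=(T(x')^2+T(x'')^2)y$. Finally, each of
$$\sum_k\Big\|H_k\sum_lH_l\xi_l\Big\|^2\qquad\text{and}\qquad\sum_k\Big\|\sum_lH_lH_k\xi_l\Big\|^2$$
is at most $\sigma^4\|\xi\|^2$. ∎

**Proposition 3.2.** *If $h>0$ is an eigenvalue of $W$ in degree $n$, then $\sqrt h\le\gamma\sqrt n+C\Delta$.*

*Proof.* Necessarily $n\ge1$. Let $\Psi$ be an eigenfunction and put $\Xi=\nabla\Psi$, so that
$$h\Psi(z)=K_z\Xi(z).\tag{3.2}$$
Choose a unit vector $x\in\mathbb C^m$ maximizing $\|\Xi(x)\|$, and normalize $\Psi$ so that this maximum is $1$.

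*Step 1: second-order optimality.* The polynomial $\Xi$ is homogeneous of degree $n-1$. For a unit vector $w\perp x$ and $\zeta\in\mathbb C$ we therefore have
$$\|\Xi(x+\zeta w)\|^2\le(1+|\zeta|^2)^{n-1}.$$
Average over the argument of $\zeta$ and compare the coefficients of $|\zeta|^2$. This gives $\|\partial_w\Xi(x)\|^2\le n-1$. In other words, the linear map $w\mapsto\partial_w\Xi(x)$ on $x^\perp$ has operator norm at most $\sqrt n$.

*Step 2: the gradient is almost radial.* Let $w_2,\dots,w_m$ be an orthonormal basis of $x^\perp$. By Euler's identity, $\Xi(x)$ has the orthogonal decomposition
$$\Xi(x)=n\,\bar x\otimes\Psi(x)+\xi^\perp,\qquad\xi^\perp=\sum_{j\ge2}\overline{w_j}\otimes\partial_{w_j}\Psi(x).$$
Differentiating (3.2) gives
$$h\,\partial_w\Psi(x)=K_x\,\partial_w\Xi(x)+K_w\Xi(x).$$
Regard both sides as linear maps of $w\in x^\perp$ and take Hilbert–Schmidt norms. By Step 1 and Lemma 3.1,
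$$h\|\xi^\perp\|\le\sigma v\sqrt n+\sigma^2\le2L^2\sqrt n.\tag{3.3}$$

*Step 3: conclusion.* We may assume $h>\gamma^2n$. If $h\le4L^2\sqrt n$, then $\sqrt h\le4L^2/\gamma$ and we are done.

Otherwise (3.3) gives $\|\xi^\perp\|\le1/2$, and hence $n\|\Psi(x)\|\ge1/2$. By (3.2) and Lemma 3.1,
$$h\|\Psi(x)\|\le n\sigma_*^2\|\Psi(x)\|+\sqrt2L\sigma_*\|\xi^\perp\|.$$
Combined with (3.3), this yields $h-n\sigma_*^2\le6L^3\sigma_*n^{3/2}/h$. Therefore
$$\sqrt h-\gamma\sqrt n\le\frac{h-n\sigma_*^2}{\sqrt h}\le6L^3\sigma_*\Big(\frac nh\Big)^{3/2}\le\frac{6L^3\sigma_*}{\gamma^3}.\qquad∎$$

By (3.1) and Proposition 3.2,
$$\|Y\Psi\|^2\le2\|Y_+\Psi\|^2+2\|Y_-\Psi\|^2\le4\|(\gamma\mathcal N^{1/2}+C\Delta)\Psi\|^2.$$
Hence every $\Psi\in\mathcal F$ satisfies
$$\langle\Psi,Y\Psi\rangle\le2\gamma\|\mathcal N^{1/2}\Psi\|\,\|\Psi\|+C\Delta\|\Psi\|^2.\tag{3.4}$$

To exponentiate (3.4) without losing the constant we differentiate a time-dependent norm, as in Gross's proof of hypercontractivity [Gr]. For $0\le a<1$ put
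$$\|\Psi\|_a=\Big\|\Big(\frac{1+a}{1-a}\Big)^{\mathcal N/2}\Psi\Big\|.$$

**Lemma 3.3.** *Let $\mathcal V\subset\mathcal F$ be a finite-dimensional $\mathcal N$-invariant subspace, and let $Y_{\mathcal V}$ be the compression of $Y$ to $\mathcal V$. Let $s>0$, $0\le a<a'<1$ and $\tau=s/\sqrt{a'-a}$. Then*
$$\|e^{sY_{\mathcal V}}\Psi\|_a\le e^{\gamma^2\tau^2+C\Delta\tau}\|\Psi\|_{a'}\qquad(\Psi\in\mathcal V).$$
*If $\Psi$ is constant, we may take $a'=1$ and use $\|\Psi\|$ on the right.*

*Proof.* Put $\lambda=(a'-a)/s$ and define $\alpha(r)$ by $\tanh\alpha(r)=a'-\lambda r$. Then $\alpha'=-\lambda\cosh^2\alpha$. Let
$$\Phi(r)=e^{\alpha(r)\mathcal N}e^{rY_{\mathcal V}}\Psi,\qquad\nu=\|\mathcal N^{1/2}\Phi\|/\|\Phi\|.$$
The self-adjoint part of $e^{\alpha\mathcal N}Ye^{-\alpha\mathcal N}=e^\alpha Y_++e^{-\alpha}Y_-$ is $(\cosh\alpha)Y$. So (3.4) gives
$$\frac d{dr}\log\|\Phi\|\le-\lambda\nu^2\cosh^2\alpha+(2\gamma\nu+C\Delta)\cosh\alpha\le\frac{\gamma^2}\lambda+C\Delta\cosh\alpha.$$
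Integrate over $[0,s]$, using $\gamma^2s/\lambda=\gamma^2\tau^2$ and
$$\int_0^s\cosh\alpha\,dr=\frac1\lambda\int_a^{a'}\frac{dc}{\sqrt{1-c^2}}\le\frac{2\sqrt{a'-a}}\lambda=2\tau.$$
For the last claim, let $a'\to1$. ∎

*Proof of Theorem 1.6.* The first bound follows from (2.3) and Lemma 3.3, with $s=t/2$, $a=0$ and $a'=1$. For the second, use
$$\mathbb E\lambda_{\max}(G)\le t^{-1}\log\mathbb E\operatorname{Tr}e^{tG}$$
with $\gamma=\max\{\sigma_*,(\log d)^{-1/6}\}$ and $t=\sqrt{2\log d}/\gamma$. Both $\Delta$ and $(\gamma-\sigma_*)\sqrt{\log d}$ are $O(\gamma^{-2})$. ∎

### 3.2. Counting Exceptional Configurations

The coefficients of $X$ are $N^{-1/2}(S_k+S_{-k})$ for $0<k<M/2$. They satisfy $\sigma,v\le4$ and $\sigma_*\le\sqrt2\beta$. A direct application of Theorem 1.6 would therefore lose a factor of $\sqrt2$.

The loss comes from pairs of entries matched with the same orientation. For a fixed moment such pairs are negligible [HM, BLMST], but we need moments of order $\log N$. We handle them by comparison with a Hermitian ensemble, in which they do not occur.

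The operator of Definition 2.3 for $X$ acts on polynomials in variables $x_{[k]}$, and equals
$$Y^{\rm s}=N^{-1/2}\sum_{k\in\Gamma}S_k\Big(x_{[k]}+\frac{\partial}{\partial x_{[k]}}\Big).$$
The Hermitian ensemble has coefficients $(S_k+S_{-k})/\sqrt{2N}$ and $\mathrm i(S_k-S_{-k})/\sqrt{2N}$ for $0<k<M/2$. For it, $\sigma,v\le4$ and $\sigma_*=\beta$. After a unitary change of variables, its operator acts on polynomials in $(z_k)_{k\in\Gamma}$ as
$$Y^{\rm h}=N^{-1/2}\sum_{k\in\Gamma}S_k\Big(z_k+\frac\partial{\partial z_{-k}}\Big).$$

Fix an index $j_0$.

**Definition 3.4.** A monomial $z_{k_1}\cdots z_{k_n}e_j$ is **admissible** if $j-j_0\equiv k_1+\dots+k_n$, and $2\sum_{i\in I}k_i\ne0$ in $\mathbb Z_M$ for every non-empty $I\subset\{1,\dots,n\}$. Let $\mathcal V$ be the span of the admissible monomials, and let $\Pi$ be the orthogonal projection onto $\mathcal V$.

The pigeonhole principle, applied to partial sums, shows that admissible monomials have degree less than $M$.

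Let $\iota$ be the substitution $z_k\mapsto x_{[k]}$. An admissible monomial never contains both $z_k$ and $z_{-k}$, so $\iota$ preserves its norm. If two admissible monomials have the same image, they differ by negating a subfamily $(k_i)_{i\in I}$ with $2\sum_Ik_i=0$. This forces $I$ to be empty. Hence $\iota$ is an isometry on $\mathcal V$.

Both operators $S_kz_k$ and $S_k\partial/\partial z_{-k}$ preserve the congruence in Definition 3.4, and the second preserves admissibility. By the chain rule, on $\mathcal V$ we have
$$R:=Y^{\rm s}\iota-\iota Y^{\rm h}_{\mathcal V}=R_++R_-,$$
where
$$R_+=N^{-1/2}\,\iota(1-\Pi)\sum_kS_kz_k,\qquad R_-=N^{-1/2}\,\iota\sum_kS_k\frac\partial{\partial z_k}.$$

**Lemma 3.5.** *On the degree $n$ part of $\mathcal V$, we have $\|R_\pm\|\le4(n+1)2^{n/2}N^{-1/2}$.*

*Proof.* In the orthonormal monomial bases, each of $R_\pm$ is a sum of transitions. A transition is specified by a source monomial $z_{k_1}\cdots z_{k_n}e_j$, an element $k$, and a target index $i\equiv j+k$. Its coefficient has modulus at most $\sqrt{(n+1)/N}$. In the counts below, each residue class contains at most two indices, and an equation $2k=c$ has at most two solutions.

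For $R_+$, the new monomial is inadmissible only if $2(k+\sum_{l\in I}k_l)=0$ for some $I$. So at most $2^{n+2}$ transitions leave a given source. Given the target, there are at most $2(n+1)$ choices of $k$ and two of $j$. These determine the source, because $\iota$ is injective on $\mathcal V$. So at most $4(n+1)$ transitions arrive at a given target.

For $R_-$, at most $2n$ transitions leave a given source. Given the target, choose signs for its $n-1$ variables, and let $c$ be the resulting signed sum. Then $i-j_0\equiv c+2k$, which leaves two choices of $k$ and then two of $j$. So at most $2^{n+1}$ transitions arrive.

In both cases the product of the two counts is at most $16(n+1)2^n$. The Schur test completes the proof. ∎

**Proposition 3.6.** *Let $\gamma>0$ satisfy $\gamma\ge\beta$. Put $\Delta=1+\gamma^{-1}+\beta\gamma^{-3}$ and $\rho=2+2/\log N$. With an absolute constant $C$, for all $t\ge0$,*
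$$\frac1N\mathbb E\operatorname{Tr}e^{tX}\le Ce^{C\Delta t}\Big(e^{\gamma^2t^2/2}+\frac{\log^2N}N\,e^{\rho\gamma^2t^2/2}\Big).$$

*Proof.* We have $(n+1)2^{n/2}\le C\rho^{n/2}\log N$. If $1-a'=(1-a)/\rho$, then $\frac{1+a'}{1-a'}\ge\rho\frac{1+a}{1-a}$, and Lemma 3.5 gives
$$\|R\Psi\|_a\le\frac{C\log N}{\sqrt{N(1-a)}}\|\Psi\|_{a'}\qquad(\Psi\in\mathcal V).\tag{3.5}$$

Take $n>M$ and $s=t/2>0$. By Duhamel's formula,
$$e^{sY^{\rm s}_{(n)}}e_{j_0}=\iota\, e^{sY^{\rm h}_{\mathcal V}}e_{j_0}+\int_0^se^{(s-r)Y^{\rm s}_{(n)}}\,R\,e^{rY^{\rm h}_{\mathcal V}}e_{j_0}\,dr.$$
By Lemma 3.3, the first term has norm at most $e^{\gamma^2s^2+C\Delta s}$.

For $0<r<s$, choose $a=1-r/s$ and $a'=1-r/(\rho s)$. Apply Lemma 3.3 to $Y^{\rm h}$ with parameter $\gamma$, and to $Y^{\rm s}$ with parameter $\sqrt2\gamma$. This gives
$$\|e^{rY^{\rm h}_{\mathcal V}}e_{j_0}\|_{a'}\le e^{\rho\gamma^2rs+C\Delta s},\qquad\|e^{(s-r)Y^{\rm s}_{(n)}}\Phi\|\le e^{2\gamma^2s(s-r)+C\Delta s}\|\Phi\|_a.$$
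Since $\rho rs+2s(s-r)\le\rho s^2$, inequality (3.5) bounds the norm of the integral by
$$\frac{C\log N}{\sqrt N}\,e^{\rho\gamma^2s^2+C\Delta s}\int_0^s\sqrt{s/r}\,dr.$$
The last integral equals $2s$, which can be absorbed into $e^{C\Delta s}$. Square, apply (2.3), and average over $j_0$. ∎

**Remark 3.7.** A second term of this kind is unavoidable. An unsigned Gaussian circulant matrix has an eigenvalue of variance close to $2$ at frequency zero, which contributes about $N^{-1}e^{t^2}$.

## 4. Limiting Behavior of the Largest Eigenvalue

*Proof of Theorem 1.2 for Gaussian entries.* We may assume $N$ is large.

For the upper bound, take $\gamma=\max\{\beta,(\log N)^{-1/6}\}$ and $t=\sqrt{2\log N}/\gamma$ in Proposition 3.6. Then $e^{\gamma^2t^2/2}=N$ and $e^{\rho\gamma^2t^2/2}=e^2N^2$, so
$$\mathbb E\operatorname{Tr}e^{tX}\le CN^2(\log N)^2e^{C\Delta t}.$$
It follows that
$$\mathbb E\lambda_{\max}(X)\le\gamma\sqrt{2\log N}+C\Delta\le\beta\sqrt{2\log N}+C\gamma^{-2}.$$

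For the lower bound we use $\lambda_{\max}(X)\ge\max_\theta Z_\theta$. By Parseval's identity,
$$\sum_\theta|f_\pm(\theta)|^2=M\sum_k|r_k|^4\le8\beta^2\le16.$$
Put $\eta=1/\log N$. Each of $|f_+|$ and $|f_-|$ exceeds $\eta$ at no more than $16\log^2N$ angles. A greedy selection therefore gives a set $\Theta$ of at least $cN/\log^2N$ angles such that

- $|f_+(\theta+\theta')|\le\eta$ for all $\theta,\theta'\in\Theta$, and
- $|f_-(\theta-\theta')|\le\eta$ for all distinct $\theta,\theta'\in\Theta$.

By (2.1), distinct $\theta,\theta'\in\Theta$ satisfy $\mathbb E(Z_\theta-Z_{\theta'})^2\ge2(\beta^2-3\eta)$. The Sudakov–Fernique inequality [Ve, §7.2] compares the $Z_\theta$ with independent Gaussians, and yields
$$\mathbb E\lambda_{\max}(X)\ge\sqrt{(\beta^2-3\eta)_+}\,\big(\sqrt{2\log|\Theta|}-C\big)\ge\beta\sqrt{2\log N}-C.$$

Finally, $\lambda_{\max}(X)$ is a $\sqrt2\beta$-Lipschitz function of the $b_k$. By the Gaussian Poincaré inequality its variance is at most $4$. As $\gamma^{-2}\ge1/2$, these three estimates prove the theorem. ∎

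## 5. Limiting Spectral Measure

One maximizer in Definition 1.1 already forces a positive proportion of large eigenvalues, because its modulations are spread evenly over $\mathbb C^N$.

**Lemma 5.1.** *For all real $t$, we have $\frac1N\mathbb E\operatorname{Tr}e^{tX}\ge\frac14\beta^2e^{\beta^2t^2/2}$.*

*Proof.* Assume $\beta>0$. The matrix $M^{-1}\sum_\theta u_\theta u_\theta^*$ has entries $u_i\overline{u_j}\mathbf 1\{i\equiv j\}$. By Lemma 2.1 its norm is at most $2\|u\|_\infty^2\le4/(\beta^2N)$. Jensen's inequality then gives
$$\frac4{\beta^2N}\operatorname{Tr}e^{tX}\ge\frac1M\sum_\theta\langle u_\theta,e^{tX}u_\theta\rangle\ge\frac1M\sum_\theta e^{tZ_\theta}.$$
Take expectations, and apply Jensen's inequality once more using (2.2). ∎

*Proof of Theorem 1.3 for Gaussian entries.* The measure $\mu$ is symmetric because $X$ and $-X$ have the same law. Proposition 3.6 with $\gamma=2$ bounds each exponential moment uniformly in $N$ and $\mathcal E$. Hence the exponential moments converge to
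$$m(t)=\int e^{tx}\,d\mu(x).$$
Pass to a subsequence along which $\beta(\mathcal E_N)$ converges to some $\beta$.

- **$\beta>0$.** Use Proposition 3.6 with $\gamma=\beta(\mathcal E_N)$, together with Lemma 5.1. Letting $N\to\infty$ gives
$$\tfrac14\beta^2e^{\beta^2t^2/2}\le m(t)\le Ce^{\beta^2t^2/2+C|t|/\beta^2}.\tag{5.1}$$
Thus $x^{-2}\log m(xy)\to\beta^2y^2/2$ as $x\to\infty$, for every real $y$. Let $Z$ have law $\mu$. By the Gärtner–Ellis theorem [DZ, §2.3], the variables $Z/x$ satisfy a large deviation principle with speed $x^2$ and rate function $y^2/2\beta^2$. Applying it to $[1,\infty)$ proves (1).

- **$\beta=0$.** Proposition 3.6 gives $m(t)\le C\exp(\gamma^2t^2/2+Ct(1+\gamma^{-1}))$ for every $\gamma>0$. Taking $\gamma=t^{-1/3}$, we obtain $m(t)\le Ce^{Ct^{4/3}}$ for $t\ge1$. Markov's inequality with $t$ a small multiple of $x^3$ proves (2).

In either case $\mu$ determines $\beta$. All subsequential limits of the bounded sequence $\beta(\mathcal E_N)$ therefore agree. ∎

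*Proof of Corollary 1.4.* By Lemma 2.2, Theorem 1.2 and Theorem 1.3 respectively, each of the three conditions is equivalent to $\beta=0$. When $\beta>0$, Theorem 1.3(1) shows that the support is unbounded. ∎

*Proof of Corollary 1.5.* Let $J$ be the all-ones matrix. The entries of $\mathcal E'=\frac12(\mathcal E-(2p-1)J)$ lie in $[-1,1]$, are centered, and are independent up to symmetry. There are at most $2^{2N+1}$ trivial patterns. Hoeffding's inequality and a union bound show that $\kappa(\mathcal E')\le CN^{-1/2}$ with probability at least $1-e^{-N}$. By Lemma 2.2, $\beta(\mathcal E')\to0$ in probability. Since $\beta$ is a seminorm, it follows that
$$\beta(\mathcal E)-(2p-1)\beta(J)\to0\quad\text{in probability.}$$

For $M=N$ or $N-1$, a constant vector gives $\beta(J)^2\ge M/N$, and Lemma 2.1 gives $\beta(J)^2\le1+O(1/N)$. For $M=2N$, comparing Theorem 1.2 with [SV, Theorem 1] gives $\beta(J)\to\beta_{\rm SV}$.

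The statement about $\lambda_{\max}$ now follows from Theorem 1.2, applied conditionally on $\mathcal E$. For the tail, the exponential moments of the Gaussian ensemble are bounded uniformly in $\mathcal E$. We may therefore average Proposition 3.6 and Lemma 5.1 over the signs and obtain (5.1) as before. Appendix A transfers the conclusion to general entries. ∎

## 6. Concluding Remarks and Future Work

For the three ensembles considered here, a single number attached to the weights gives both the leading order of the largest eigenvalue and the Gaussian tail exponent. In particular, the limiting spectral measure determines the limit of $\lambda_{\max}/\sqrt{2\log N}$, however the weights are chosen.

We have not proved that a vanishing bias forces bounded support. Our argument gives only the tail bound $e^{-cx^4}$. The exponent $4$ comes from the factor $\sqrt n$ in (3.3), and we know of no weights for which it is attained. It would be interesting to decide whether $\kappa(\mathcal E_N)\to0$ already implies bounded support, as it does for fair independent signs.

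Theorem 1.6 gives an upper bound for any Gaussian patterned matrix in which each variable occurs a bounded number of times per row, with arbitrary weights in $[-1,1]$. Our matching lower bounds use the modulations $u\mapsto u_\theta$. We have not determined the exact constant for patterns outside our family, such as the highly palindromic matrices of [BLMST].

## Appendix A. Non-Gaussian entries

**The largest eigenvalue.** We use the Lindeberg method, as in [Ch]. Put $t=\log N$ and $F(b)=t^{-1}\log\operatorname{Tr}e^{tX}$, so that $0\le F-\lambda_{\max}(X)\le1$.

The coefficient of each $b_k$ in $X$ has norm at most $4N^{-1/2}$. By Duhamel's formula and Hölder's inequality for traces,
$$|\partial_{b_k}^j\operatorname{Tr}e^{tX}|\le(4tN^{-1/2})^j\operatorname{Tr}e^{tX}.$$
Hence $|\partial_{b_k}^jF|\le Ct^{j-1}N^{-j/2}$ for $j=1,2,3$.

The function $\phi(y)=\big(1+(y-\beta\sqrt{2\log N})^2\big)^{1/2}$ has bounded derivatives of orders one to three. Replace the at most $N+1$ variables $b_k$ by Gaussians one at a time, expanding to third order. In total, $\mathbb E\phi(F)$ changes by at most $CN^{-1/2}t^2\,\mathbb E|b_0|^3$. Since $\phi(F)$ differs from $|\lambda_{\max}(X)-\beta\sqrt{2\log N}|$ by at most $2$, Theorem 1.2 follows from its Gaussian case.

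**The limiting measure.** Expand $N^{-1}\mathbb E\operatorname{Tr}X^n$ as a sum over closed walks. A walk contributes zero if some $b_k$ occurs exactly once. There are $O_n(N^{q+1})$ walks using $q$ distinct variables, because a step that repeats a variable has at most four possible endpoints. So the walks in which some variable occurs three or more times contribute $O_n(N^{-1/2})$. The remaining walks depend only on the first two moments of $b_0$.

Thus every mean moment is bounded, and differs from its Gaussian counterpart by $O_n(N^{-1/2})$, uniformly in $\mathcal E$. If the mean spectral measures converge weakly to $\mu$, then the moments of both ensembles converge to those of $\mu$. By Proposition 3.6 the Gaussian ensembles have uniformly bounded exponential moments, so these moments determine $\mu$. The Gaussian mean spectral measures therefore also converge to $\mu$, and Theorem 1.3 follows from its Gaussian case. The same argument applies after averaging over independent random weights.

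## References

[BB] A. S. Bandeira and M. T. Boedihardjo, *The spectral norm of Gaussian matrices with correlated entries*, arXiv:2104.02662.

[BBH] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, *Matrix concentration inequalities and free probability*, Invent. Math. **234** (2023).

[BKNPW] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang, *Matrix concentration and equivalent operators on Fock spaces*, arXiv:2610.01982.

[BLMST] O. Beckwith, V. Luo, S. J. Miller, K. Shen and N. Triantafillou, *Distribution of eigenvalues of weighted, structured matrix ensembles*, arXiv:1112.3719.

[BM1] A. Bose and S. S. Mukherjee, *Bulk behaviour of Schur–Hadamard products of symmetric random matrices*, arXiv:1402.2207.

[BM2] A. Bose and S. S. Mukherjee, *Bulk behaviour of skew-symmetric patterned random matrices*, arXiv:1402.3683.

[BDJ] W. Bryc, A. Dembo and T. Jiang, *Spectral measure of large random Hankel, Markov and Toeplitz matrices*, Ann. Probab. **34** (2006).

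[Ch] S. Chatterjee, *A generalization of the Lindeberg principle*, Ann. Probab. **34** (2006).

[DZ] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[GJLLWX] W. Gay, F. G. Jeronimo, L. Liu, I. Leigh, P. Wu and H. Xu, *PureSuperQMA(exp) = BellPureSymQMA(poly) = QMA via dimension-free bosonic argmax*, arXiv:2609.11854.

[Gr] L. Gross, *Logarithmic Sobolev inequalities*, Amer. J. Math. **97** (1975).

[HM] C. Hammond and S. J. Miller, *Distribution of eigenvalues for the ensemble of real symmetric Toeplitz matrices*, J. Theoret. Probab. **18** (2005).

[JWX] F. G. Jeronimo, P. Wu and H. Xu, *Optimal quantum de Finetti theorems via argmax rounding*, arXiv:2608.02590.

[MMS] A. Massey, S. J. Miller and J. Sinsheimer, *Distribution of eigenvalues of real symmetric palindromic Toeplitz matrices and circulant matrices*, J. Theoret. Probab. **20** (2007).

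[Me] M. Meckes, *On the spectral norm of a random Toeplitz matrix*, Electron. Commun. Probab. **12** (2007).

[SV] A. Sen and B. Virág, *The top eigenvalue of the random Toeplitz matrix and the sine kernel*, Ann. Probab. **41** (2013), 4050–4079.

[Ve] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
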